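\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\onecolumn
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{dec*}{Decoder}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\hull}[1]{\overline{\mathcal{W}}_{#1}}
\newcommand{\tcom}{\mathsf{com}}
\newcommand{\tand}{\mathsf{and}}
\newcommand{\tor}{\mathsf{or}}
\newcommand{\Cd}[1]{C^{\mathsf{d}}_{#1}}
\newcommand{\Cr}[1]{C^{\mathsf{r}}_{#1}}
\newcommand{\Pe}{P_{\mathsf{e}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Compound Arbitrarily Varying Channels via the Chain Rule}
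\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the three capacity theorems of Chaudhuri, Sangwan,
Bakshi, Dey and Prabhakaran for compound arbitrarily varying channels (CAVC).
The setting is theirs: finite alphabets, two compound-states, average
probability of error and no cost constraints. One argument covers all three of
their problems, under both random and deterministic coding. The
Csisz\'ar--Narayan codebook lemma and its error analysis are replaced by an
explicit code, a matrix in which every possible column occurs equally often.
By the chain rule, any state sequence can disturb only a bounded number of its
rows. As a special case, we obtain a short proof that a finite, unconstrained,
non-symmetrizable arbitrarily varying channel has positive deterministic
capacity.
\end{abstract}

\section{Introduction}

Blackwell, Breiman and Thomasian formulated two models of channel uncertainty.
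In a compound channel \cite{BBT59}, one unknown state governs the whole block.
In an arbitrarily varying channel (AVC) \cite{BBT60}, an adversary picks a
state for each symbol. Ahlswede \cite{Ahlswede} showed that the deterministic
capacity of an AVC under average error is either zero or equal to its random
coding capacity. It is zero for symmetrizable channels \cite{Ericson}, and
Csisz\'ar and Narayan \cite{CN} proved that it is positive for all others.

Chaudhuri et al.\ \cite{CAVC} combined the two models into the compound
arbitrarily varying channel (CAVC), where an unknown compound-state decides
which of two AVCs is in force. They found the random and deterministic
capacities when the receiver must output the message, the message \emph{and}
the compound-state, or the message \emph{or} the compound-state. The last
problem includes the authentication problem of \cite{KKauth}.

The hard part of these theorems is achievability under deterministic coding.
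In \cite{CAVC} it rests on \cite[Lemma~3]{CN}, which supplies a codebook
obeying three counting bounds for all state sequences and all joint types.
That lemma is proved by a doubly exponential concentration bound for dependent
random variables. The decoder then searches over state sequences, and its error
is bounded by a case analysis over joint types of four variables. The later
treatment of identification in \cite{Modak} builds on the same approach. The
most streamlined version that we know, for a single general AVC, is due to
Kosut and Kliewer \cite{KKfinite}. It keeps the random codebook and applies the
dependent concentration bound in two nested stages. For the special case of
additive errors, a simpler proof by list decoding is given in \cite{GS}.

In this work, we prove the three theorems without such a codebook. It is enough
to convey one of $K$ indices with error $O(1/K)$, using a prefix whose length
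may depend on $K$ in any way. With no rate to achieve, we can take as prefixes
the rows of a matrix that lists all of $\cX^K$ as its columns. At a uniformly
random position, the $K$ rows show \emph{exactly independent} symbols, while
the state has entropy at most $\log|\cS|$. The chain rule then bounds the
number of rows that the adversary can disturb. This inequality,
\eqref{eq:chain} below, takes the place of the codebook lemma and the case
analysis.

The surrounding steps adapt earlier ideas, and we prove each of them in full.
Announcing the choice of a code in a prefix is Ahlswede's elimination technique
\cite{Ahlswede}. Boche and N\"otzel \cite{BN} observed that, for a fixed error
probability, the number of codes need not grow with the block length. Testing
codewords in pairs goes back to \cite{CN}, and our test is a marginal form of
the one in \cite[Lemma~6]{KKfinite}. Those two papers also treat earlier and
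later codewords separately, as we do. For binary inputs, our matrix is the long
code of \cite{BGS}, and an information count similar to ours underlies Hughes's
bound on list sizes \cite{Hughes}. From \cite{CAVC} we take the idea of pilot
symbols at secret positions, the use of one candidate set per compound-state,
and the converse arguments.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:results} states
the theorems. Section~\ref{sec:sketch} outlines the argument, and
Section~\ref{sec:proofs} gives the proofs.

\section{System model} \label{sec:model}

\textit{Notation:} Logarithms are natural and $[K]=\{1,\dots,K\}$. Bold letters
are vectors, and $P_{\bm x,\bm y}$ is the joint type of $\bm x$ and $\bm y$
(similarly for three vectors). We write $I(Q)$ for the mutual information of a
joint distribution $Q$, and $I(P,V)=I(P\times V)$ for an input distribution $P$
and a channel $V$. The norm $\|\cdot\|$ is the largest absolute entry of an
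array, and $\dist$ and ``within'' refer to this norm. A minimum over the empty
set is $\infty$.

A CAVC consists of finite alphabets $\cX,\cY$, finite nonempty state sets
$\cS_1,\cS_2$, and a channel $W(y|x,s)$ with $s\in\cS=\cS_1\cup\cS_2$. Under
compound-state $\sigma_k$, $k\in\{1,2\}$, the adversary selects
$\bm s\in\cS_k^n$, and the input $\bm x$ produces $\bm y$ with probability
$\prod_i W(y_i|x_i,s_i)$. Let $\hull{k}$ be the convex hull of
$\{W(\cdot|\cdot,s):s\in\cS_k\}$.

An $(M,n)$ deterministic code has an encoder $f:[M]\to\cX^n$ and a decoder
$\phi$ defined on $\cY^n$. For each problem $\tau\in\{\tcom,\tand,\tor\}$,
Table~\ref{tab} gives the possible outputs of $\phi$ and the set $\cG_{m,k}$ of
outputs that are correct for message $m$ under $\sigma_k$. It also defines a
compact set of channels $\cV_\tau$, and we put
\[
 C_\tau=\max_P\min_{V\in\cV_\tau}I(P,V).
\]
The last column lists the \emph{relevant} pairs $(k,l)\in\{1,2\}^2$. These are
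the pairs for which $\cG_{m,k}\cap\cG_{m',l}=\emptyset$ whenever $m\ne m'$.

\begin{table}[!ht]
\centering
\caption{The three problems.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Problem} $\tau$ & \textbf{Output set} &
\textbf{Correct outputs} $\cG_{m,k}$ & $\cV_\tau$ & \textbf{Relevant pairs}\\
\hline
$\tcom$ & $[M]$ & $\{m\}$ & $\hull1\cup\hull2$ & all\\ \hline
$\tand$ & $[M]\times\{\sigma_1,\sigma_2\}$ & $\{(m,\sigma_k)\}$ &
 $\hull1\cup\hull2$ & all\\ \hline
$\tor$ & $[M]\cup\{\sigma_1,\sigma_2\}$ & $\{m,\sigma_k\}$ &
 $\hull1\cap\hull2$ & $k\ne l$\\ \hline
\end{tabular}
\end{table}

For $\bm s\in\cS_k^n$, the average error of a code is
\[
 e(k,\bm s)=\frac1M\sum_{m=1}^M
 \bbP\bigl(\phi(\bm Y)\notin\cG_{m,k}\bigm| f(m),\bm s\bigr),
\]
and $\Pe=\max_{k,\bm s}e(k,\bm s)$. A random code is a distribution over
deterministic codes, and for it $\Pe=\max_{k,\bm s}\bbE\,e(k,\bm s)$. A rate
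$R>0$ is achievable if there are $(\lceil e^{nR}\rceil,n)$ codes with
$\Pe\to0$. The capacities $\Cd\tau$ and $\Cr\tau$ are the suprema of the rates
achievable by deterministic and by random codes, and are zero if there is no
such rate.

\section{Main results} \label{sec:results}

Call a pair $(k,l)$ \emph{symmetrizable} if there are channels $U:\cX\to\cS_k$
and $U':\cX\to\cS_l$ with
\begin{equation}\label{eq:sym}
 \sum_{s\in\cS_k}U(s|x')W(y|x,s)=\sum_{s\in\cS_l}U'(s|x)W(y|x',s)
 \qquad\text{for all }x,x',y.
\end{equation}
Exchanging $x$ and $x'$ shows that $(1,2)$ and $(2,1)$ give the same condition,
which is \emph{trans-symmetrizability}. If $k=l$, adding \eqref{eq:sym} to its
exchanged version shows that $U$ and $U'$ can both be replaced by $(U+U')/2$.
So $(k,k)$ is symmetrizable exactly when the AVC with state set $\cS_k$ is
symmetrizable in the usual sense; this is \emph{cis-symmetrizability}. The CAVC
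is \emph{any-symmetrizable} if some pair is symmetrizable. The following are
Theorems~1--3 of \cite{CAVC}.

\subsection{Communication over CAVC}
\begin{thm}\label{thm:com}
(i) $\Cr\tcom=\max_P\min_{V\in\hull1\cup\hull2}I(P,V)$.

(ii) If the CAVC is any-symmetrizable, then $\Cd\tcom=0$. Otherwise
$\Cd\tcom=\Cr\tcom>0$.
\end{thm}

\subsection{Joint Communication and Compound-state Identification over CAVC}
\begin{thm}\label{thm:and}
(i) If $\hull1\cap\hull2\ne\emptyset$, then $\Cr\tand=0$. Otherwise
$\Cr\tand=\Cr\tcom$.

(ii) If the CAVC is any-symmetrizable or $\hull1\cap\hull2\ne\emptyset$, then
$\Cd\tand=0$. Otherwise $\Cd\tand=\Cr\tcom>0$.
\end{thm}

\subsection{Communication or Compound-state Identification over CAVC}
\begin{thm}\label{thm:or}
(i) $\Cr\tor=\max_P\min_{V\in\hull1\cap\hull2}I(P,V)$, which is $\infty$ when
$\hull1\cap\hull2=\emptyset$.

(ii) If the CAVC is trans-symmetrizable, then $\Cd\tor=0$. Otherwise
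$\Cd\tor=\Cr\tor>0$.
\end{thm}

In each theorem, the symmetrizability condition that forces zero capacity is
that some relevant pair is symmetrizable. This lets us prove the three
together.

\section{Proof Sketches} \label{sec:sketch}

\subsection{Proof Sketch for Theorems~\ref{thm:com}--\ref{thm:or} (i)}
We use an i.i.d.\ codebook and overwrite a small random fraction of the
transmitted word with pilot symbols. The decoder lists the codewords whose
empirical mutual information with the output is somewhat above the rate. With
high probability no wrong codeword is listed, and the right one is listed
unless the time-averaged channel is too noisy. The pilots estimate that
channel, and so reveal the compound-state whenever the problem calls for it.
The error is exponentially small (Lemma~\ref{lem:random}).

\subsection{Proof Sketch for Theorems~\ref{thm:com}--\ref{thm:or} (ii)}
Because the error is exponentially small, there are $K$ realizations of the
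random code of which any state sequence spoils only a bounded number
(Lemma~\ref{lem:few}). A part $j\in[K]$ of the message selects the realization,
and the $j$-th row of the explicit matrix announces it. Again any state
sequence spoils only a bounded number of rows (Lemma~\ref{lem:prefix}). We let
first $n$ and then $K$ tend to infinity.

\section{Complete Proofs} \label{sec:proofs}

Besides Fano's inequality and the basic properties of mutual information, we
use two standard facts. By Pinsker's inequality \cite{CK}, the total variation
distance between $Q$ and $Q'$ is at most $\sqrt{D(Q\|Q')/2}$. By Hoeffding's
inequality \cite{Hoeffding} and a union bound, the type $T$ of $n$ independent,
not necessarily identically distributed, symbols from a finite set $\cD$
satisfies
\begin{equation}\label{eq:hoeff}
 \bbP\bigl(\|T-\bbE T\|>\gamma\bigr)\le 2|\cD|e^{-2\gamma^2n}
 \qquad(\gamma>0).
\end{equation}

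\subsection{Converse Proofs Under Random Coding}

\begin{lemma}\label{lem:conv}
For each problem, $\Cd\tau\le\Cr\tau\le C_\tau$. If
$\hull1\cap\hull2\ne\emptyset$, then $\Cr\tand=0$.
\end{lemma}
\begin{proof}
Deterministic codes are special random codes, so consider an $(M,n)$ random
code with a uniform message. By drawing i.i.d.\ states, the adversary can turn
the channel into any memoryless $V\in\hull k$ under $\sigma_k$.

Over any memoryless $V\in\cV_\tau$, the decoder recovers the message with
probability at least $1-2\Pe$. This is immediate for $\tcom$ and $\tand$. For
$\tor$, the channel $V$ arises under both compound-states, and only the message
is a correct output under both. Let $\bar P$ be the average over $i$ of the
distributions of the inputs $X_i$; it does not depend on $V$. For $\Pe<1/2$,
Fano's inequality, data processing, memorylessness and concavity give
\[
 (1-2\Pe)\log M-\log2\le I(\text{message};\bm Y\mid\text{code})
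 \le I(\bm X;\bm Y)\le\sum_{i=1}^n I(X_i;Y_i)\le nI(\bar P,V).
\]
Minimizing over $V\in\cV_\tau$ bounds the left side by $nC_\tau$, so
$\Cr\tau\le C_\tau$.

For $\tand$, no output is correct under both compound-states. A channel
$V\in\hull1\cap\hull2$ therefore forces $2\Pe\ge1$.
\end{proof}

\subsection{Achievability Proof Under Random Coding}

\begin{lemma}\label{lem:random}
Let $0<R<C_\tau$, and if $\tau=\tand$ assume $\hull1\cap\hull2=\emptyset$.
There is $c>0$ such that, for all large $n$ and all $M\le e^{nR}$, some $(M,n)$
random code has $\Pe\le e^{-cn}$.
\end{lemma}
\begin{proof}
Fix $P$ and $\delta>0$ with $I(P,V)>R+2\delta$ for all $V\in\cV_\tau$. The
channels on which we shall have to identify $\sigma_k$ form the set
\[
 \cF_k=\begin{cases}
 \emptyset, & \tau=\tcom,\\
 \hull k, & \tau=\tand,\\
 \{V\in\hull k: I(P,V)\le R+2\delta\}, & \tau=\tor.
 \end{cases}
\]
It is compact and disjoint from $\hull{3-k}$. Choose $\alpha\in(0,1)$ so small
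that $\dist(\cF_k,\hull{3-k})>2\alpha$ for $k=1,2$, and that
$|I(Q)-I(Q')|\le\delta$ for all distributions $Q,Q'$ on $\cX\times\cY$ with
$\|Q-Q'\|\le2\alpha$.

The shared randomness consists of independent words
$\bm X_1,\dots,\bm X_M\sim P^n$ and an independent pilot word $\bm Z$. The
symbols $Z_i$ are i.i.d.: each is a blank with probability $1-\alpha$, and is
otherwise uniform on $\cX$. To send $m$, the encoder transmits $X_{m,i}$ where
$Z_i$ is blank, and $Z_i$ elsewhere.

\begin{dec*}
Compute
\[
 L=\{m': I(P_{\bm X_{m'},\bm Y})>R+\delta\},\qquad
 \hat V(y|x)=\frac{|\cX|}{\alpha}P_{\bm Z,\bm Y}(x,y)\quad(x\in\cX,\ y\in\cY).
\]
Let $\hat m$ be the least element of $L$, or $1$ if $L$ is empty. Let $\hat k$
minimize $\dist(\hat V,\hull{k})$ over $k$. For $\tcom$, output $\hat m$. For
$\tand$, output $(\hat m,\sigma_{\hat k})$. For $\tor$, output $\hat m$ if
$L\ne\emptyset$ and $\sigma_{\hat k}$ otherwise.
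\end{dec*}

Fix $m$, $k$ and $\bm s\in\cS_k^n$, and let
$V=\frac1n\sum_iW(\cdot|\cdot,s_i)\in\hull k$. We claim that, outside an event
whose probability is exponentially small uniformly in $m,k,\bm s$,
\begin{equation}\label{eq:good}
 \|\hat V-V\|\le\alpha,\qquad
 \|P_{\bm X_m,\bm Y}-P\times V\|\le2\alpha,\qquad
 L\subseteq\{m\}.
\end{equation}
The triples $(X_{m,i},Z_i,Y_i)$ are independent over $i$. We have
$\bbE\hat V=V$, and $\bbE P_{\bm X_m,\bm Y}=(1-\alpha)P\times V+\alpha Q$ for
some distribution $Q$. So the first two claims follow from \eqref{eq:hoeff},
with $\gamma=\alpha^2/|\cX|$ and $\gamma=\alpha$.

The third is the usual bound on empirical mutual information \cite{CK}. Fix
$\bm y$. If $P_{\bm x,\bm y}=T$, then $D(T_X\|P)\ge0$ gives
\[
 P^n(\bm x)\le\prod_iT_X(x_i)=e^{-nI(T)}\prod_iT_{X|Y}(x_i|y_i),
\]
so all such $\bm x$ together have probability at most $e^{-nI(T)}$. For
$m'\ne m$, the word $\bm X_{m'}$ is independent of $\bm Y$. Summing over $m'$
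and $T$ gives
$\bbP(L\not\subseteq\{m\})\le(n+1)^{|\cX||\cY|}e^{-n\delta}$.

Now assume \eqref{eq:good}. If $I(P,V)>R+2\delta$, then $L=\{m\}$. If
$V\in\cF_k$, then $\dist(\hat V,\hull k)\le\alpha<\dist(\hat V,\hull{3-k})$, so
$\hat k=k$. For $\tcom$ the first hypothesis always holds, and for $\tand$ both
do. For $\tor$, either $L=\{m\}$, or $L=\emptyset$ and hence $V\in\cF_k$. In
every case the output is correct.
\end{proof}

Lemmas~\ref{lem:conv} and~\ref{lem:random} prove part (i) of all three
theorems.

\subsection{Achievability Proofs Under Deterministic Coding}

The main step is the construction of the prefix. Its decoder produces a set
$B_k$ of candidates for each compound-state.

\begin{lemma}\label{lem:prefix}
Every CAVC has a constant $b$ with the following property. For each $K\ge2$
there are a length $\ell$, words $\bm u_1,\dots,\bm u_K\in\cX^\ell$, and sets
$B_1(\bm y),B_2(\bm y)\subseteq[K]$ for $\bm y\in\cY^\ell$, such that:
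\begin{enumerate}
\item[(a)] if $(k,l)$ is not symmetrizable, $j\in B_k(\bm y)$ and
$j'\in B_l(\bm y)$, then $j=j'$;
\item[(b)] for every $k$ and every $\bm s\in\cS_k^\ell$,
\[
 \frac1K\sum_{j=1}^K\bbP\bigl(j\notin B_k(\bm Y)\bigm|\bm u_j,\bm s\bigr)
 \le\frac bK .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cA_k$ be the compact set of distributions
\[
 Q(x,x',y)=\frac1{|\cX|}\sum_{s\in\cS_k}\pi(x',s)W(y|x,s),
\]
where $\pi$ ranges over all distributions on $\cX\times\cS_k$. In words, the
input $x$ is uniform and independent of the pair $(x',s)$. Write
$Q^*(x,x',y)=Q(x',x,y)$ and $\cA_l^*=\{Q^*:Q\in\cA_l\}$.

Suppose that $Q\in\cA_k$ arises from $\pi$ and $Q^*\in\cA_l$ arises from
$\pi'$. Then both $x$ and $x'$ are uniform under $Q$. Hence
$\pi(x',s)=U(s|x')/|\cX|$ and $\pi'(x,s)=U'(s|x)/|\cX|$ for some channels
$U,U'$, and equating the two expressions for $Q$ gives \eqref{eq:sym}. By
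compactness, we can therefore fix $\eta>0$, depending only on the CAVC, such
that
\begin{equation}\label{eq:gap}
 \dist(\cA_k,\cA_l^*)>4\eta
 \qquad\text{for every non-symmetrizable pair }(k,l).
\end{equation}

Take a multiple $\ell$ of $|\cX|^K$ with
$2K|\cX|^2|\cY|e^{-2\eta^2\ell}\le1/K$. Let $\bm u_1,\dots,\bm u_K$ be the rows
of a $K\times\ell$ matrix in which every element of $\cX^K$ occurs equally
often as a column. Define
\[
 B_k(\bm y)=\bigl\{j:\ \dist(P_{\bm u_j,\bm u_{j'},\bm y},\cA_k)\le2\eta
 \ \text{ for all }j'\ne j\bigr\}.
\]

(a) If $j\in B_k(\bm y)$, $j'\in B_l(\bm y)$ and $j\ne j'$, then
$P_{\bm u_j,\bm u_{j'},\bm y}$ is within $2\eta$ of both $\cA_k$ and
$\cA_l^*$. This contradicts \eqref{eq:gap}.

(b) Fix $\bm s\in\cS_k^\ell$. Pick a position $i\in[\ell]$ uniformly at random,
and set $A_j=u_{j,i}$ and $S=s_i$. Then $A_1,\dots,A_K$ are independent and
uniform. Put
\[
 d_j=\max_{j'\ne j}I(A_j;A_{j'},S).
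\]
For $j'<j$, independence gives
$I(A_j;A_{j'},S)\le I(A_j;A_{<j},S)=I(A_j;S|A_{<j})$. For $j'>j$, the same
holds with $A_{>j}$. The chain rule, applied once in each direction, yields
\begin{equation}\label{eq:chain}
 \sum_{j=1}^Kd_j\le\sum_{j=1}^KI(A_j;S|A_{<j})+\sum_{j=1}^KI(A_j;S|A_{>j})
 =2I(A_1,\dots,A_K;S)\le2\log|\cS|.
\end{equation}
So $d_j\le2\eta^2$ for all but at most $\eta^{-2}\log|\cS|$ indices $j$.

Suppose that $\bm u_j$ is sent, where $d_j\le2\eta^2$, and let $j'\ne j$. By
Pinsker's inequality, the laws $P_{A_jA_{j'}S}$ and $P_{A_j}\times P_{A_{j'}S}$
are at total variation distance at most $\eta$. Pass both through the channel
that maps $(x,x',s)$ to $(x,x',y)$ with $y\sim W(\cdot|x,s)$. The first becomes
$\bbE P_{\bm u_j,\bm u_{j'},\bm Y}$, and the second becomes a member of
$\cA_k$. Total variation distance cannot increase under a channel, and it
dominates $\|\cdot\|$. Therefore
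\[
 \dist(\bbE P_{\bm u_j,\bm u_{j'},\bm Y},\cA_k)\le\eta .
\]
By \eqref{eq:hoeff} with $\gamma=\eta$, a union bound over $j'$ and the choice
of $\ell$, we get $\bbP(j\notin B_k(\bm Y)\mid\bm u_j,\bm s)\le1/K$. This
proves (b) with $b=1+\eta^{-2}\log|\cS|$.
\end{proof}

Next we reduce a random code to $K$ deterministic ones, as in
\cite{Ahlswede,BN}.

\begin{lemma}\label{lem:few}
Suppose that an $(M,n)$ random code has $\Pe\le p$, and let $K\ge t\ge1$ be
integers. Then there are $(M,n)$ deterministic codes $(f_j,\phi_j)$, $j\in[K]$,
whose errors $e_j$ satisfy
\[
 \frac1K\sum_{j=1}^Ke_j(k,\bm s)\le\frac tK+Kp\,(2|\cS|^n)^{1/t}
 \qquad\text{for all }k\text{ and }\bm s\in\cS_k^n.
\]
\end{lemma}
\begin{proof}
Draw $K$ codes independently from the random code. Then
\[
 \bbE\sum_{k,\bm s}\ \sum_{J\subseteq[K],\,|J|=t}\ \prod_{j\in J}e_j(k,\bm s)
 \le2|\cS|^nK^tp^t .
\]
Fix a realization for which the sum obeys this bound. For each $(k,\bm s)$, the
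$t$-th largest of the numbers $e_j(k,\bm s)$ is then at most
$Kp(2|\cS|^n)^{1/t}$. Fewer than $t$ of the numbers are larger than it, and
each of those is at most $1$.
\end{proof}

\begin{lemma}\label{lem:det}
Suppose that no relevant pair is symmetrizable, and if $\tau=\tand$ assume
$\hull1\cap\hull2=\emptyset$. Then $\Cd\tau\ge C_\tau>0$.
\end{lemma}
\begin{proof}
If $C_\tau=0$, then taking $P$ uniform gives some $V\in\cV_\tau$ for which
$V(y|x)$ does not depend on $x$. By Table~\ref{tab}, $V\in\hull k\cap\hull l$
for some relevant pair $(k,l)$. The mixing weights that represent $V$ in these
hulls, used as constant channels $U$ and $U'$, satisfy \eqref{eq:sym}. This
contradiction shows that $C_\tau>0$.

Let $0<R'<R<C_\tau$. Take $c$ from Lemma~\ref{lem:random}, and fix an integer
$t>c^{-1}\log|\cS|$. For $K>t$, take the prefixes $\bm u_j$ of
Lemma~\ref{lem:prefix}. For large $n$ and $M\le e^{nR}$, take the codes
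$(f_j,\phi_j)$ of Lemma~\ref{lem:few} with $p=e^{-cn}$. Encode the message
$(j,m)\in[K]\times[M]$ as $\bm u_j$ followed by $f_j(m)$.

\begin{dec*}
Compute $B_1$ and $B_2$ from the first $\ell$ output symbols.
\begin{enumerate}
\item If $B_1\cup B_2$ has exactly one element $\hat\jmath$, apply
$\phi_{\hat\jmath}$ to the remaining $n$ symbols. Return its output, with any
message $\hat m$ in it replaced by $(\hat\jmath,\hat m)$.
\item Otherwise, if $\tau=\tor$ and exactly one set $B_l$ is nonempty, return
$\sigma_l$.
\end{enumerate}
In all other cases, return a fixed output.
\end{dec*}

Let $(j,m)$ be sent under $\sigma_k$, and suppose that $j\in B_k$. For $\tcom$
and $\tand$, Lemma~\ref{lem:prefix}(a) gives $B_1\cup B_2=\{j\}$. The same
holds for $\tor$ if $B_{3-k}\ne\emptyset$, since then every element of $B_1$
equals every element of $B_2$. If instead $B_{3-k}=\emptyset$, then either
$B_k=\{j\}$ or the second rule returns the correct output $\sigma_k$.

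Thus an error requires that $j\notin B_k$, or that $\phi_j$ errs on the last
$n$ symbols. Averaging over $(j,m)$ for each state sequence gives
\begin{equation}\label{eq:final}
 \Pe\le\frac{b+t}{K}+Ke^{-cn}(2|\cS|^n)^{1/t}.
\end{equation}
For fixed $K$, the length $\ell$ is fixed, and the last term vanishes as
$n\to\infty$ by the choice of $t$.

To have exactly $M'=\lceil e^{(\ell+n)R'}\rceil$ messages, take
$M=\lceil M'/K\rceil$, which is at most $e^{nR}$ for large $n$, and discard the
fewer than $K$ surplus messages. This multiplies the error bound by at most
$KM/M'\to1$. Hence the least error of a deterministic code of rate $R'$ has
limit superior at most $(b+t)/K$ as the block length grows. Neither $b$ nor $t$
depends on $K$, so this limit is zero and $R'$ is achievable.
\end{proof}

\subsection{Converses for Deterministic Coding}

The last lemma is the symmetrization attack of \cite{Ericson,CAVC}.

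\begin{lemma}\label{lem:zero}
If some relevant pair is symmetrizable, then $\Cd\tau=0$.
\end{lemma}
\begin{proof}
Let $U,U'$ satisfy \eqref{eq:sym} for a relevant pair $(k,l)$, and consider a
deterministic code with $M\ge2$. Draw $m,m'$ independently and uniformly from
$[M]$, and then draw $\bm Y$ from the distribution
\[
 \prod_i\sum_{s}U(s|f(m')_i)\,W(y_i|f(m)_i,s)
 =\prod_i\sum_{s}U'(s|f(m)_i)\,W(y_i|f(m')_i,s).
\]
The left side describes sending $m$ under $\sigma_k$ with states independent of
$m$, so $\bbP(\phi(\bm Y)\notin\cG_{m,k})\le\Pe$. The right side likewise gives
$\bbP(\phi(\bm Y)\notin\cG_{m',l})\le\Pe$. Since $(k,l)$ is relevant, one of
these two events occurs whenever $m\ne m'$. Hence $2\Pe\ge1-1/M\ge1/2$.
\end{proof}

Lemmas~\ref{lem:conv}, \ref{lem:det} and~\ref{lem:zero}, together with part
(i), prove part (ii) of all three theorems.

\begin{remark}
The same proofs give \cite[Corollary~1]{CAVC}: deterministic codes can reliably
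identify the compound-state alone, so that $\cG_{m,k}=\{\sigma_k\}$, exactly
when $\hull1\cap\hull2=\emptyset$ and the CAVC is not trans-symmetrizable. For
sufficiency, follow the proof for $\tor$, but in Lemma~\ref{lem:random} take
$\cF_k=\hull k$ and always output $\sigma_{\hat k}$. For necessity, use the
last step of Lemma~\ref{lem:conv} and the attack of Lemma~\ref{lem:zero} with
$(k,l)=(1,2)$.
\end{remark}

\begin{remark}
With $\cS_1=\cS_2$, Theorem~\ref{thm:com} is the theorem of Csisz\'ar and
Narayan for unconstrained AVCs. The longer arguments of \cite{CN,KKfinite} also
handle cost constraints, and the method of \cite{CN} gives deterministic codes
with exponentially small error. Neither is part of
Theorems~\ref{thm:com}--\ref{thm:or}, and we claim neither here.
\end{remark}

\end{document}
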